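\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb{R}}}
\def\T{{\rm T}}
\def\D{{\cal D}}
\def\N{{\cal N}}
\newcommand*{\AN}[1]{\langle #1\rangle}

\title{An Infeasible Interior-point Arc-search Algorithm with Explicit Iteration Bounds for Nonlinear Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the number of iterations of an infeasible arc-search interior-point algorithm for nonconvex problems with $p$ inequality constraints. Yamashita, Iida and Yang obtained finite termination of such an algorithm when the Jacobian of the KKT system is nonsingular, at an unspecified rate that depends on the tolerance $\epsilon$. In the same setting, a modified algorithm stops within $\mathcal{O}(\chi^2(\Lambda+\sqrt p\log(1/\epsilon)))$ iterations. Here $\Lambda$ is the Newton--Kantorovich number of the initial point, and $\chi=2$ if the regularity survives a moderate rescaling of the slacks. The algorithm also stops within $\log_2\log_2(1/\epsilon)+\mathcal{O}(\chi^2(\Lambda+p^{3/2}\log\Gamma))$ iterations, where $\Gamma$ bounds the problem constants. It needs neither strict complementarity, nor third derivatives, nor knowledge of these constants. We also show that no deterministic method can avoid the terms $\Lambda$ and $\log\log(1/\epsilon)$ under our assumptions.
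\end{abstract}

\section{Introduction}

For linear programming (LP) problems with $p$ inequalities, interior-point methods attain an accuracy $\epsilon$ in $\mathcal{O}(\sqrt p\log(1/\epsilon))$ iterations \cite{wright97}. Bounds of this kind carry over to convex and monotone problems under self-concordance \cite{nn94} or a scaled Lipschitz condition \cite{py96}. For nonconvex nonlinear programming problems (NLPs), Hinder and Ye \cite{hy18} proved a bound $\mathcal{O}(\epsilon^{-7/4})$ for Fritz John points, and Pei et al.~\cite{pei27} reported a bound $\mathcal{O}(\epsilon^{-3/2})$ under a rank condition on the constraints. These two results allow the Jacobian of the KKT system to be singular.

Another line of research assumes that this Jacobian is nonsingular, starts from an infeasible point, and drives the squared KKT residual $\phi$ to zero. El-Bakry et al.~\cite{ettz96} proved global convergence in this setting, and local quadratic convergence under strict complementarity.

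Arc-search methods, introduced for LPs by Yang \cite{yang13}, replace the search line with a curve. Yamashita, Iida and Yang \cite{yiy} brought them into the setting of \cite{ettz96}. Their main result \cite[Theorem 4.1]{yiy} states that $\phi$ decreases at a constant rate and falls below $\epsilon$ after finitely many iterations. The rate is derived from boundedness on a set that depends on $\epsilon$, so the theorem does not say how the iteration count grows with $1/\epsilon$ or $p$. Yang \cite{yang25} later dispensed with the third derivatives and proved convergence under similar assumptions.

More is known for neighboring problems. For equations with an $\ell$-Lipschitz Jacobian whose singular values are at least $\sigma$, Newton-type methods need $\mathcal{O}(\Lambda+\log\log(1/\epsilon))$ steps, where $\Lambda$ is $\ell/\sigma^2$ times the initial residual \cite{nesterov07,pt20}. For complementarity problems, global linear convergence is known at rates that depend on the conditioning \cite{cx99,tseng97}. Fast local convergence without strict complementarity is known for smoothing Newton methods \cite{qsz00} and for interior-point methods on linear complementarity problems \cite{mizuno96,sturm99}; see \cite{mst26} for recent work on semidefinite programming. A local result does not tell when the fast phase begins, and its radius typically shrinks with the smallest positive slack or multiplier at the solution. For LPs, Vavasis and Ye \cite{vy96} and Monteiro and Tsuchiya \cite{mt05} gave global bounds that are free of this quantity.

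In this paper, we prove global bounds of both types for nonconvex NLPs. From an initial point $v^0$, our algorithm reaches $\phi\le\epsilon$ within
\begin{equation}\label{mainBound}
\min\left\{C\chi^2\Big(\Lambda+\sqrt p\,\ln\frac{\phi(v^0)}{\epsilon}\Big),\ \
C\chi^2\big(\Lambda+p^{3/2}\ln\Gamma\big)+\log_2\log_2\frac{\phi(v^0)}{\epsilon}\right\}
\end{equation}
iterations. Here $C$ is an absolute constant, and $\Lambda,\chi,\Gamma$ are defined in Section~\ref{sec:convergence}. They are finite in the setting of \cite{yiy}. They are independent of $\epsilon$ if linear independence and strong second-order sufficiency hold at the limiting KKT points. One can take $\chi=2$ if the Jacobian stays nonsingular when the slack vector is multiplied by a factor in $[\frac12,\frac32]$. The first bound is then the LP bound plus a term independent of $\epsilon$. The second is the bound for equations plus a term independent of $\epsilon$ and of the complementarity margin. We know of no earlier bound of either form for nonconvex NLPs.

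The analysis has two main ingredients. The symmetry of the KKT matrix turns its invertibility into the estimate that monotonicity supplies in the convex case. A second arc then crosses all the scales at which no slack or multiplier changes its behavior. Several tools are borrowed. The first arc is a second-order correction in the sense of Fletcher \cite{fletcher82}. The partition of the indices into three classes and the square-root parameter come from \cite{mizuno96,sturm99}. The idea of passing between critical scales in long steps is from \cite{vy96}.

Section~\ref{sec:description} fixes the problem and the notation, and Section~\ref{sec:algorithm} states the algorithm. We prove \eqref{mainBound} in Section~\ref{sec:convergence} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} closes with open questions.

\section{Problem description}\label{sec:description}

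The problem under study is
\begin{equation}\label{NP}
\begin{array}{rcl}
\min &:& f(x)\\
\textrm{s.t.} &:& h(x)=0,\ g(x)\ge0,
\end{array}
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^m$ and $g:\R^n\to\R^p$ are twice continuously differentiable, $0\le m<n$, and $p\ge1$. No convexity is assumed.

As in \cite{yiy}, tuples are stacked column vectors, $\D(z)$ is the diagonal matrix with diagonal $z$, and $e$ is the all-ones vector. The columns of $\nabla h$ and $\nabla g$ are the constraint gradients. Norms are Euclidean or spectral, and $\sigma_{\min}$ is the smallest singular value.

With a slack $s\in\R^p$ and multipliers $y\in\R^m$, $z\in\R^p$, we write $v=(x,y,s,z)$ and $u=(x,y,z)$. The same convention applies to directions. The extra multiplier $w$ of \cite{yiy} equals $z$ at all iterates there, so we omit it. Let $L(u)=f(x)+y^\T h(x)-z^\T g(x)$, let $\nabla L$ and $\nabla^2L$ be its derivatives with respect to all of $u$, and define $E$ by $Es=(0,0,s)$. We put
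\[
r(v)=\nabla L(u)+Es=\begin{bmatrix}\nabla_xL(u)\\ h(x)\\ s-g(x)\end{bmatrix},\qquad
F(v)=\begin{bmatrix}r(v)\\ \D(z)s\end{bmatrix},\qquad \phi(v)=\|F(v)\|^2 .
\]
The KKT conditions of \eqref{NP} read $F(v)=0$, $(s,z)\ge0$, and $\phi$ is the merit function of \cite{ettz96,yiy}.

For $(s,z)>0$ and $\lambda>0$, let $\Theta=\D(z)^{-1}\D(s)$ and define the symmetric matrix
\[
R_\lambda(v)=\nabla^2L(u)-\lambda E\Theta E^\T=
\begin{bmatrix}\nabla_x^2L(u)&\nabla h(x)&-\nabla g(x)\\ \nabla h(x)^\T&0&0\\ -\nabla g(x)^\T&0&-\lambda\Theta\end{bmatrix}.
\]
The system $F'(v)\Delta v=(a,b)$ is equivalent to
\begin{equation}\label{reduced}
R_1(v)\Delta u=a-E\D(z)^{-1}b,\qquad \Delta s=\D(z)^{-1}b-\Theta\Delta z .
\end{equation}
In particular, $R_\lambda(v)$ is nonsingular if and only if $F'(x,y,\lambda s,z)$ is.

We call a KKT point $v^*$ \emph{regular} if it has the following two properties.
\begin{itemize}
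\item[(R1)] Linear independence. The vectors $\nabla h_j(x^*)$, together with the $\nabla g_i(x^*)$ for which $g_i(x^*)=0$, are linearly independent.
\item[(R2)] Strong sufficiency. We have $\xi^\T\nabla_x^2L(u^*)\xi>0$ for every $\xi\ne0$ such that $\nabla h(x^*)^\T\xi=0$ and $\nabla g_i(x^*)^\T\xi=0$ whenever $z_i^*>0$.
\end{itemize}
Property (R1) is (A3) of \cite{yiy}, and (R2) is weaker than (A4) there. We do not require their strict complementarity condition (A5), so $F'(v^*)$ may be singular. The reduced matrix behaves better, by a standard argument (cf.\ \cite{robinson80}).

\begin{theorem}\label{regular}
Let $v^j$ tend to a regular KKT point $v^*$ with $(s^j,z^j)>0$, and let $\lambda_j\in[\frac12,\frac32]$. Then $\liminf_j\sigma_{\min}(R_{\lambda_j}(v^j))>0$.
\end{theorem}
\begin{proof}
Otherwise, along a subsequence, there are unit vectors $\Delta u^j\to\Delta u$ with $R_{\lambda_j}(v^j)\Delta u^j\to0$. The last block gives
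\[
\nabla g_i(x^*)^\T\Delta x=-\lim_j\lambda_j(s_i^j/z_i^j)\Delta z_i^j .
\]
Hence $\Delta z_i\nabla g_i(x^*)^\T\Delta x\le0$ for all $i$. Moreover, $\nabla g_i(x^*)^\T\Delta x=0$ if $z_i^*>0$, and $\Delta z_i=0$ if $s_i^*>0$. The second block gives $\nabla h(x^*)^\T\Delta x=0$. Multiplying the first block by $\Delta x$, we get $\Delta x^\T\nabla_x^2L(u^*)\Delta x\le0$, so $\Delta x=0$ by (R2). The first block and (R1) now give $(\Delta y,\Delta z)=0$, a contradiction.
\end{proof}

\section{The arc-search algorithm}\label{sec:algorithm}

Choose any $x^0$ and $y^0$, and choose $(s^0,z^0)>0$ with $\D(z^0)s^0=\mu_0e$ for some $\mu_0>0$. We write
\[
F^0=F(v^0),\qquad B=\|F^0\|/\mu_0\ge\sqrt p,\qquad \mu=t\mu_0,\qquad \tau=\sqrt t .
\]
The algorithm follows the curve $F(v)=tF^0$ inside the neighborhood
\[
\N=\left\{(v,t):\ 0<t\le1,\ (s,z)>0,\ \|F(v)-tF^0\|\le\mu/16\right\}.
\]
Every $(v,t)\in\N$ satisfies
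\begin{equation}\label{inN}
\tfrac{15}{16}\mu\le z_is_i\le\tfrac{17}{16}\mu,\qquad
\tfrac{15}{16}t\|F^0\|\le\|F(v)\|\le\tfrac{17}{16}t\|F^0\| .
\end{equation}

Each iteration uses two arcs. For the first, let $(v,t)\in\N$ and solve
\begin{equation}\label{firstOrder}
F'(v)\dot v=F(v)-(1-\eta)tF^0,\qquad
\eta=\eta(t)=\frac14\min\left\{\frac1{\sqrt p},\frac1{B\sqrt t}\right\}.
\end{equation}
Note that $1/(4B)\le\eta\le1/4$. For $\alpha\in(0,1]$, the same factorization gives $\ddot v(\alpha)$ from
\begin{equation}\label{secondOrder}
F'(v)\ddot v(\alpha)=-(q(\alpha),0),\qquad q(\alpha)=r(v-\alpha\dot v)-r(v)+\alpha r'(v)\dot v .
\end{equation}
The \emph{first arc} is $v\AN\alpha=v-\alpha\dot v+\ddot v(\alpha)$. It is a parabola when $f,h,g$ are quadratic. A step size is admissible if
\begin{itemize}
\item[(C1)] $(s\AN\alpha,z\AN\alpha)>0$,
\item[(C2)] $\|F(v\AN\alpha)-F(v)+\alpha F'(v)\dot v\|\le\alpha\mu/32$.
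\end{itemize}

The second arc depends on a threshold $\gamma\ge2$. At $(v,t)\in\N$, let
\[
I_s=\{i:z_i\ge\gamma^2s_i\},\qquad I_z=\{i:s_i\ge\gamma^2z_i\},\qquad I_0=\{1,\dots,p\}\setminus(I_s\cup I_z).
\]
To pass from $t$ to $\rho^2t$, we multiply the small member of an unbalanced pair by $\rho^2$, and both members of a balanced pair by about $\rho$. Accordingly, for $\rho\in[0,1]$ we define $\Phi_\rho(v')=(r(v')-\rho^2t\,r(v^0),\ \pi_\rho(v'))$, where
\[
\pi_\rho(v')_i=\begin{cases}
s_i'-\rho^2s_i & (i\in I_s),\\
z_i'-\rho^2z_i & (i\in I_z),\\
(z_is_i'+s_iz_i'-2\rho z_is_i)/(z_i+s_i) & (i\in I_0).
\end{cases}
\]
The Jacobian $J$ of $\Phi_\rho$ at $v$ does not depend on $\rho$. If $J$ is nonsingular, the \emph{second arc} is $v[\rho]=v^{(3)}$, where
\begin{equation}\label{chord}
v^{(0)}=v,\qquad v^{(j+1)}=v^{(j)}-J^{-1}\Phi_\rho(v^{(j)})\quad(j=0,1,2).
\end{equation}
We examine only one point of this arc, namely the one with
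\begin{equation}\label{rho}
\rho=\max\left\{\gamma^2\tau,\ \gamma\max_{i\in I_0}\frac{|\bar s_i|}{s_i}\right\},\qquad
\bar v=v-J^{-1}\Phi_0(v).
\end{equation}
An empty maximum is zero. The point is accepted if
\begin{itemize}
\item[(C3)] $\rho\le\frac12$, $(v[\rho],\rho^2t)\in\N$, and $\|v[\rho]-v\|\le\gamma\tau$.
\end{itemize}

\begin{algorithm}\label{algo} {\bf (an infeasible interior-point algorithm with two arcs)}

Parameter: $\epsilon\ge0$.

Initial point: $v^0$ as above, with $t_0=1$, $\alpha_{-1}=1$ and $\gamma_0=2$.

{\bf for} iteration $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 1: Terminate if $\phi(v^k)\le\epsilon$.
\item[] Step 2: Solve \eqref{firstOrder} at $(v^k,t_k)$.
\item[] Step 3: Starting from $\min\{1,2\alpha_{k-1}\}$, halve $\alpha$ until (C1) and (C2) hold, and call the result $\alpha_k$. Set $\delta_k=\alpha_k\eta(t_k)$, $\tilde v^k=v^k\AN{\alpha_k}$ and $\tilde t_k=(1-\delta_k)t_k$.
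\item[] Step 4: Form $J$ at $(\tilde v^k,\tilde t_k)$ with $\gamma=\gamma_k$. If $J$ is nonsingular, compute $\rho_k$ by \eqref{rho}.
\item[] Step 5: If $J$ is nonsingular and (C3) holds, set $(v^{k+1},t_{k+1})=(\tilde v^k[\rho_k],\rho_k^2\tilde t_k)$. Otherwise set $(v^{k+1},t_{k+1})=(\tilde v^k,\tilde t_k)$.
\item[] Step 6: Call the iteration \emph{full} if the second arc was accepted with $\rho_k=\gamma_k^2\,\tilde t_k^{1/2}$. Set $\gamma_{k+1}=\gamma_k$ if it is full, and $\gamma_{k+1}=\gamma_k(1-\delta_k)^{-1/(24(p+2))}$ otherwise.
\end{itemize}

{\bf end (for)}
\end{algorithm}

An iteration factorizes two matrices. The next lemma shows that the iterates stay in $\N$ and that $\phi$ decreases.

\begin{lemma}\label{decrease}
Let $(v^k,t_k)\in\N$, and suppose that Steps 2 and 3 can be completed. Then
\begin{equation}\label{slack}
\|F(\tilde v^k)-\tilde t_kF^0\|\le(1-\alpha_k/4)\,\tilde t_k\mu_0/16 .
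\end{equation}
Both $(\tilde v^k,\tilde t_k)$ and $(v^{k+1},t_{k+1})$ lie in $\N$, and $\phi(v^{k+1})\le\phi(\tilde v^k)\le(1-\delta_k/2)\phi(v^k)$.
\end{lemma}
\begin{proof}
We drop $k$ and let $d=F(v)-tF^0$. By \eqref{firstOrder} and (C2), $F(\tilde v)$ is within $\alpha\mu/32$ of
\[
\tilde tF^0+(1-\alpha)d=(1-\delta)F(v)-\alpha(1-\eta)d .
\]
The left-hand form gives $\|F(\tilde v)-\tilde tF^0\|\le(1-\alpha/2)\mu/16$. This implies \eqref{slack}, since $\tilde t\ge(1-\alpha/4)t$ and $1-\alpha/2\le(1-\alpha/4)^2$.

The right-hand form gives $\|F(\tilde v)\|\le(1-\delta)\|F(v)\|+3\alpha\mu/32$. By \eqref{inN} and $\eta B\ge\frac14$, we have $\delta\|F(v)\|\ge15\alpha\mu/64$. Thus $\|F(\tilde v)\|\le(1-\delta/2)\|F(v)\|$. An accepted second arc ends in $\N$ and divides $t$ by at least 4, so it decreases $\phi$ by \eqref{inN}.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

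For $\epsilon\ge0$, we work on the set
\[
\N(\epsilon)=\{(v,t)\in\N:\ \epsilon\le\phi(v)\le\phi(v^0)\}.
\]
By \eqref{inN}, its points satisfy $\min_iz_is_i\ge\frac12\mu_0\phi(v)/\phi(v^0)$. They therefore belong to the set $\Omega(\epsilon)$ on which the assumptions of \cite{yiy} are made.

\vspace{0.05in}
\noindent{\bf Assumptions.} There are constants $M,\ell,\sigma>0$ and $\chi\ge2$ such that the following hold for all $(v,t)\in\N(\epsilon)$.
\begin{itemize}
\item[(H1)] Smoothness. $\|\nabla^2L(u)\|\le M$, and $\nabla^2L$ is $\ell$-Lipschitz on the closed unit ball centered at $u$.
\item[(H2)] Nonsingularity. $\sigma_{\min}(R_\lambda(v))\ge\sigma$ whenever $|\lambda-1|\le1/\chi$.
\end{itemize}
After decreasing $\sigma$ if necessary, we suppose that $\sigma\le\min\{\ell,\mu_0\}$. We then set
\[
\Lambda=\frac{\ell\|F^0\|}{\sigma^2},\qquad \kappa=\frac{\ell\mu_0}{\sigma^2},\qquad
\Gamma=\max\{\chi,\ell,M,1/\sigma,\|F^0\|\}.
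\]
Thus $\Lambda=\kappa B$ and $1\le\mu_0/\sigma\le\kappa$. The first lemma derives the assumptions from qualitative conditions.

\begin{lemma}\label{qualitative}
Let $f,h,g$ have locally Lipschitz Hessians. Suppose that $\N(\epsilon)$ is bounded and that $F'(v)$ is nonsingular on it. If $\epsilon=0$, suppose also that the KKT points in its closure are regular. Then (H1) and (H2) hold. If $F'(x,y,\lambda s,z)$ is nonsingular on $\N(\epsilon)$ for all $\lambda\in[\frac12,\frac32]$, they hold with $\chi=2$.
\end{lemma}
\begin{proof}
Boundedness gives (H1). Let $S=\{1\}$ for the first claim and $S=[\frac12,\frac32]$ for the second. Let $\sigma_0$ be the infimum of $\sigma_{\min}(R_\lambda(v))$ over $\N(\epsilon)\times S$, and take a convergent minimizing sequence. If its limit has $t>0$, the limit lies in $\N(\epsilon)\times S$ by \eqref{inN}, so $\sigma_0>0$. If $t\to0$, then $\epsilon=0$ and the limit is a KKT point, so $\sigma_0>0$ by Theorem~\ref{regular}. This proves the second claim. For the first, the identity $R_\lambda=\lambda R_1+(1-\lambda)\nabla^2L$ gives (H2) with $\sigma=\sigma_0/4$ and $\chi=\max\{2,4M/\sigma_0\}$.
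\end{proof}

\begin{remark}
In \cite[Lemmas 4.1 and 4.3]{yiy}, Assumptions (B1)--(B4) serve to obtain bounded iterates and nonsingular Jacobians. Apart from smoothness, Lemma~\ref{qualitative} asks for nothing else when $\epsilon>0$. Our proofs use (H1) and (H2) only at the generated points, so boundedness is needed only for those points, as in \cite{yiy}. Constants that are valid for $\epsilon=0$ are valid for every tolerance. The last condition of the lemma holds, for example, when $\nabla_x^2L$ is positive definite and $\nabla h$ has full column rank, but it does not require any definiteness.
\end{remark}

We proceed as follows. Lemma~\ref{linear} estimates the solutions of the Newton system, and Lemmas~\ref{stepSize} and \ref{rate} treat the first arc. Lemmas~\ref{secondArc} and \ref{gap} treat the second arc, and Lemma~\ref{count} counts the iterations that are not full. Theorem~\ref{global} collects the results. Assumptions (H1) and (H2) are in force throughout.

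We write $a\preceq b$, or $b\succeq a$, if $a\le\Gamma^cb$ for an absolute constant $c$. Since $\Gamma\ge2$, this notation absorbs absolute factors. It also absorbs $\mu_0$, $1/\mu_0$, $p$ and $\Lambda$, because $\sigma\le\mu_0\le\|F^0\|$ and $\sqrt p\le\Lambda\le\Gamma^4$.

\begin{lemma}\label{linear}
Let $(v,t)\in\N(\epsilon)$.
\begin{itemize}
\item[(i)] If $F'(v)\Delta v=(a,b)$ and $\nu=\|a\|/\sqrt\sigma+\sqrt{\chi/\mu}\,\|b\|$, then
\[
\|\Delta u\|\le3\nu/\sqrt\sigma,\qquad
\max\{\|\Theta^{1/2}\Delta z\|,\|\Theta^{-1/2}\Delta s\|\}\le2\sqrt\chi\,\nu .
\]
\item[(ii)] Let $\hat J$ be $F'(v)$ with its $i$th complementarity row divided by $z_i+s_i$ for each $i$. Then $\|\hat J^{-1}\|\preceq1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $R=R_1(v)$, $T=E\Theta^{1/2}$ and $Q=T^\T R^{-1}T$. For $|\xi|\le1/\chi$, the matrix $R_{1+\xi}=R-\xi TT^\T$ is nonsingular, and hence so is $I-\xi Q$. Thus $Q$ has no real eigenvalue of modulus at least $\chi$. Since $Q$ is symmetric, $\|Q\|<\chi$.

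For $\xi=1/\chi$, the eigenvalues of $I-\xi Q$ lie in $(0,2)$, and the Woodbury formula gives
\[
R_{1+\xi}^{-1}-R^{-1}=\xi\,R^{-1}T(I-\xi Q)^{-1}T^\T R^{-1}.
\]
The norm of the left side is at most $2/\sigma$, and that of the right side is at least $\frac\xi2\|R^{-1}T\|^2$. Therefore $\|R^{-1}T\|\le2\sqrt{\chi/\sigma}$.

Let $\hat b_i=b_i/\sqrt{z_is_i}$, so that $\|\hat b\|\le\frac43\|b\|/\sqrt\mu$. By \eqref{reduced},
\[
\Delta u=R^{-1}a-R^{-1}T\hat b,\qquad
\Theta^{1/2}\Delta z=T^\T R^{-1}a-Q\hat b,\qquad
\Theta^{-1/2}\Delta s=\hat b-\Theta^{1/2}\Delta z .
\]
The estimates follow, using $\frac43(\chi+1)\le2\chi$.

(ii) Let $\hat J\Delta v=(a,b)$ and $\Delta v'=\Delta v-(0,0,b,b)$. Then $F'(v)\Delta v'=(a',0)$ with $\|a'\|\le\|a\|+(M+1)\|b\|$. By \eqref{reduced}, $\|\Delta u'\|\le\|a'\|/\sigma$. The first block gives $\|\Delta s'\|\le\|a'\|+M\|\Delta u'\|$.
\end{proof}

The admissible step sizes are described by
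\[
\zeta(t)=4\eta(t)B\sqrt t=\min\{1,B\sqrt{t/p}\},\qquad
\bar\alpha(t)=\frac1{512\chi^2\big(1+\kappa\zeta(t)+\kappa t^{1/4}\big)} .
\]
The function $\bar\alpha$ increases as $t$ decreases, and its limit depends on $\chi$ alone.

\begin{lemma}\label{stepSize}
If $(v,t)\in\N(\epsilon)$ and $0<\alpha\le\bar\alpha(t)$, then (C1) and (C2) hold.
\end{lemma}
\begin{proof}
Let $(a,b)$ be the right-hand side of \eqref{firstOrder}. Then
\begin{equation}\label{rhs}
\|a\|\le\tfrac\mu{16}+\eta B\mu\le2\eta B\mu=\tfrac12\zeta\sqrt t\,\mu_0,\qquad
\|b\|\le\tfrac\mu{16}+\eta\sqrt p\,\mu\le\tfrac\mu2 .
\end{equation}
The number $\nu$ of Lemma~\ref{linear} thus satisfies $\nu^2\le\frac\mu2(\zeta^2\mu_0/\sigma+\chi)$. In particular,
\[
\nu^2\le\tfrac\mu2(\kappa\zeta+\chi)\qquad\text{and}\qquad \nu^2\le\chi t\mu_0^2/\sigma .
\]
Put $\beta=\alpha\ell\nu/\sigma^{3/2}$. The second inequality gives $\beta\le\alpha\kappa\sqrt{\chi t}\le1/512$. From Lemma~\ref{linear}, (H1) and \eqref{reduced} we obtain, in turn,
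\[
\alpha\|\dot u\|\le3\beta\frac\sigma\ell,\qquad
\|q(\alpha)\|\le\frac92\beta^2\frac{\sigma^2}\ell,\qquad
\|\ddot u(\alpha)\|\le\frac92\beta^2\frac\sigma\ell .
\]
All the points involved are within $4\beta\sigma/\ell\le1$ of $u$, so (H1) applies to them.

By \eqref{secondOrder}, $r(v-\alpha\dot v)+r'(v)\ddot v(\alpha)=r(v)-\alpha a$. Since $r$ is affine in $s$ and $\sigma^2/\ell=\mu_0/\kappa$,
\begin{equation}\label{cubic}
\|r(v\AN\alpha)-r(v)+\alpha a\|\le4\beta\sigma\|\ddot u(\alpha)\|\le\frac{18\beta^3\mu_0}{\kappa}
\le18\chi^{3/2}(\alpha\kappa t^{1/4})^2\alpha\mu\le\frac{\alpha\mu}{64}.
\end{equation}

The whole step $\Delta v=v\AN\alpha-v$ solves $F'(v)\Delta v=-(\alpha a+q(\alpha),\alpha b)$, and $\|q(\alpha)\|/\sqrt\sigma\le\frac92\beta\alpha\nu\le\alpha\nu$. Lemma~\ref{linear} therefore gives
\[
\max\{\|\Theta^{1/2}\Delta z\|^2,\|\Theta^{-1/2}\Delta s\|^2\}\le16\chi\alpha^2\nu^2
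\le8\chi^2\alpha^2(1+\kappa\zeta)\mu\le\frac{\alpha\mu}{64}.
\]
The complementarity block in (C2) equals $\D(\Delta z)\Delta s$, so its norm is at most $\alpha\mu/64$. Together with \eqref{cubic}, this proves (C2). Finally, $(\Delta z_i/z_i)^2$ and $(\Delta s_i/s_i)^2$ are at most $\alpha\mu/(64z_is_i)<1$, which proves (C1).
\end{proof}

The curvature of the arc is used in \eqref{cubic}. Along a line, the error would be $q(\alpha)$, whose bound is of order $\mu$ instead of $\mu^{3/2}$. Our estimate of the step size would then depend on $\ell/\sigma$ for all $t$.

\begin{lemma}\label{rate}
Algorithm~\ref{algo} is well-defined. In every iteration, $\alpha_k\ge\bar\alpha(1)/2$ and $\delta_k\ge2^{-14}/(\chi^2\Lambda)$. With at most $2^{17}\chi^2\Lambda$ exceptions, $\delta_k\ge2^{-14}/(\chi^2\sqrt p)$.
\end{lemma}
\begin{proof}
By induction with Lemmas~\ref{decrease} and \ref{stepSize}, every iteration that passes Step 1 starts in $\N(\epsilon)$ and can be completed.

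Call $k$ \emph{lagging} if $\alpha_k<\bar\alpha(t_k)/2$. By Lemma~\ref{stepSize}, no halving occurs in such an iteration, so $k\ge1$ and $\alpha_k=2\alpha_{k-1}$. Hence $\min\{\alpha_k,\bar\alpha(t_k)/2\}$ is nondecreasing in $k$ and at least doubles at each lagging $k$. It starts at $\bar\alpha(1)/2$ and never exceeds $(1+2\kappa)\bar\alpha(1)/2$. Thus $\alpha_k\ge\bar\alpha(1)/2$, and at most $\log_2(1+2\kappa)\le2\Lambda$ iterations are lagging. The first bound on $\delta_k$ follows from $\eta\ge1/(4B)$.

We have $1/(4\eta)\le\min\{B,\sqrt p+B\sqrt t\}$ and $\zeta/(4\eta)=B\sqrt t$. If $k$ is not lagging, it follows that
\[
1/\delta_k\le2^{12}\chi^2\big(\sqrt p+3\Lambda t_k^{1/4}\big).
\]
When $\Lambda t_k^{1/4}\le\sqrt p$, this gives the second bound on $\delta_k$. Otherwise,
\[
t_k^{1/4}-t_{k+1}^{1/4}\ge\delta_kt_k^{1/4}/4\ge2^{-16}/(\chi^2\Lambda),
\]
which can happen at most $2^{16}\chi^2\Lambda$ times.
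\end{proof}

We turn to the second arc. For the next three lemmas, fix an index $K$ with $\phi(v^K)>\epsilon$. All the points generated up to $v^K$ then lie in $\N(\epsilon)$. We write $\tau_k=t_k^{1/2}$ and $\tilde\tau_k=\tilde t_k^{1/2}$. Let $\Gamma_1=\Gamma^{c_1}$, where $c_1$ is a sufficiently large absolute constant. The exponents hidden in $\preceq$ in Lemmas~\ref{secondArc} and \ref{gap} do not depend on $c_1$, so $c_1$ can be chosen after them.

\begin{lemma}\label{secondArc}
Let $k<K$ and $\gamma_k\ge\Gamma_1$. Then the matrix of Step 4 satisfies $\|J^{-1}\|\preceq1$. If $\rho_k\le\frac12$, the second arc is accepted and $\|v^{k+1}-\tilde v^k\|\preceq\tilde\tau_k$.
\end{lemma}
\begin{proof}
Write $v,t,\gamma,\rho$ for $\tilde v^k,\tilde t_k,\gamma_k,\rho_k$. The matrices $J$ and $\hat J$ differ only in the rows $i\in I_s\cup I_z$. Each such row of $J-\hat J$ has two nonzero entries, of modulus at most $\gamma^{-2}$, in the columns of $s_i$ and $z_i$. Thus $\|J-\hat J\|\le2\gamma^{-2}$, and Lemma~\ref{linear}(ii) gives $\|J^{-1}\|\le2\|\hat J^{-1}\|\preceq1$.

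Let $\rho\le\frac12$. By \eqref{rho}, $\tau\le\rho/\gamma^2$. By \eqref{inN}, $\|r(v)\|\preceq\tau^2$ and
\begin{equation}\label{sizes}
s_i\preceq\tau/\gamma,\ \ z_i\succeq\gamma\tau\quad(i\in I_s),\qquad
z_i\preceq\tau/\gamma,\ \ s_i\succeq\gamma\tau\quad(i\in I_z).
\end{equation}
Since also $z_is_i/(z_i+s_i)\le\sqrt{z_is_i}$, we have $\|\Phi_\rho(v)\|\preceq\tau$. By (H1),
\[
\|\Phi_\rho(v^{(j+1)})\|\le\ell\max\{\|v^{(j)}-v\|,\|v^{(j+1)}-v\|\}\,\|v^{(j+1)}-v^{(j)}\|
\]
as long as the points stay within distance 1 of $v$. Induction on $j=0,1,2$ yields $\|v^{(j+1)}-v^{(j)}\|\preceq\tau^{j+1}$ and $\|\Phi_\rho(v^{(j+1)})\|\preceq\tau^{j+2}$; the distance condition holds because $\tau\le\Gamma_1^{-2}$. As $\pi_\rho$ is affine, the point $v^+=v[\rho]$ satisfies
\begin{equation}\label{plus}
\|v^+-v\|\preceq\tau,\qquad \|r(v^+)-\rho^2t\,r(v^0)\|\preceq\tau^4\le\rho^2t/\gamma^4,\qquad \pi_\rho(v^+)=0 .
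\end{equation}

Next, we compare $v^+$ with $v^\circ=\rho v+(1-\rho)\bar v$. We have $J(v^\circ-v^{(1)})=\Phi_\rho(v)-(1-\rho)\Phi_0(v)$. The first block of this vector is $\rho\,r(v)-\rho^2t\,r(v^0)$. Its other entries are $(\rho-\rho^2)s_i$ on $I_s$, $(\rho-\rho^2)z_i$ on $I_z$, and zero on $I_0$. Using \eqref{sizes} and $\|v^+-v^{(1)}\|\preceq\tau^2$, we get
\begin{equation}\label{segment}
\|v^+-v^\circ\|\preceq\rho\tau/\gamma .
\end{equation}

We claim that $(s^+,z^+)>0$ and
\begin{equation}\label{products}
|z_i^+s_i^+-\rho^2z_is_i|\preceq\rho^2t/\gamma\qquad(i=1,\dots,p).
\end{equation}
For $i\in I_s$, \eqref{sizes} and \eqref{plus} give $s_i^+=\rho^2s_i$ and $|z_i^+/z_i-1|\preceq1/\gamma$, which suffices. The case $i\in I_z$ is symmetric. For $i\in I_0$, the equations $\pi_\rho(v^+)=0$ and $\pi_0(\bar v)=0$ read
\begin{equation}\label{balanced}
\frac{s_i^+}{s_i}+\frac{z_i^+}{z_i}=2\rho,\qquad \frac{\bar s_i}{s_i}+\frac{\bar z_i}{z_i}=0 .
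\end{equation}
By \eqref{rho}, both fractions in the second equation have modulus at most $\rho/\gamma$. By symmetry, suppose that $s_i\ge z_i$, so that $s_i\succeq\tau$. Then \eqref{segment} gives $s_i^+=\rho s_i(1+\xi)$ with $|\xi|\preceq1/\gamma$, and \eqref{balanced} gives $z_i^+=\rho z_i(1-\xi)$. The claim follows.

Combining \eqref{slack}, \eqref{plus} and \eqref{products}, we find an absolute $c$ such that
\[
\|F(v^+)-\rho^2tF^0\|\le\rho^2\mu\left(\frac1{16}-\frac{\alpha_k}{64}+\frac{\Gamma^c}\gamma\right).
\]
Lemma~\ref{rate} gives $\alpha_k\succeq1$, so $(v^+,\rho^2t)\in\N$ when $c_1$ is large. The last requirement of (C3) follows from \eqref{plus}.
\end{proof}

The first arc obeys a similar bound on its length:
\begin{equation}\label{shortMove}
\|\tilde v^k-v^k\|\preceq\tau_k\preceq\tau_k-\tilde\tau_k\qquad\text{if }k<K\text{ and }\tau_k\le1/\Gamma_1 .
\end{equation}
Indeed, \eqref{rhs}, the inequality $z_i+s_i\ge\sqrt\mu$ and Lemma~\ref{linear}(ii) give $\|\dot v\|\preceq\tau_k$. Hence $\|\dot v\|\le1$ and $\|\ddot v(\alpha_k)\|\preceq\|q(\alpha_k)\|\preceq\tau_k^2$. The second relation holds because $\tau_k-\tilde\tau_k\ge\delta_k\tau_k/2$ and $\delta_k\succeq1$.

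We now show that $\rho_k$ is small unless $\tilde\tau_k$ is near one of the $p+2$ \emph{scales}
\[
\omega_0=\tau_K,\qquad \omega_i=\max\{s_i^K,z_i^K\}\quad(1\le i\le p),\qquad \omega_{p+1}=1 .
\]

\begin{lemma}\label{gap}
Let $k<K$ and $\gamma_k\ge\Gamma_1$. Suppose that $\tilde\tau_k$ lies in none of the intervals $[\gamma_K^{-3}\omega_i,\gamma_K^3\omega_i]$, and let $\omega$ be the largest scale below $\tilde\tau_k$. Then either iteration $k$ is full, or $\tau_{k+1}\le\gamma_K^2\omega$.
\end{lemma}
\begin{proof}
Write $v,\tau,\gamma,\rho$ for $\tilde v^k,\tilde\tau_k,\gamma_k,\rho_k$. Since $\tau_K\le\tau\le1$, the scale $\omega$ exists, and
\begin{equation}\label{far}
\tau_K\le\omega<\gamma_K^{-3}\tau,\qquad \tau<\gamma_K^{-3}.
\end{equation}
The thresholds are nondecreasing. Hence Lemma~\ref{secondArc} or \eqref{shortMove} applies to every move between $v$ and $v^K$. An accepted second arc at least halves $\sqrt t$, so the length of each move is $\preceq$ the decrease of $\sqrt t$ in that move. Summing, we get $\|v^K-v\|\preceq\tau$.

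Consider $1\le i\le p$ with $\omega_i>\omega$. Then $\omega_i>\gamma_K^3\tau$. Suppose that $\omega_i=z_i^K$; the other case is symmetric. We have $z_i\ge\gamma_K^3\tau/2$, and so $z_i/s_i=z_i^2/(z_is_i)\ge\gamma^2$. Thus $i\in I_s$, and $\pi_0(v^K)_i=s_i^K\preceq\tau_K\le\omega$.

For the remaining indices, which include all of $I_0$, we have $s_i^K,z_i^K\le\omega$ and hence $|\pi_0(v^K)_i|\le\omega$. Since $\|r(v^K)\|\preceq\tau_K^2\le\omega$, we obtain $\|\Phi_0(v^K)\|\preceq\omega$.

By (H1), $\Phi_0(v^K)$ differs from $\Phi_0(v)+J(v^K-v)=J(v^K-\bar v)$ by a vector of norm $\preceq\tau^2$. Therefore $\|\bar v-v^K\|\preceq\omega+\tau^2$. For $i\in I_0$, it follows that $|\bar s_i|,|\bar z_i|\preceq\omega+\tau^2$. Using $\pi_0(\bar v)=0$ and $\max\{s_i,z_i\}\succeq\tau$, we get
\[
\frac{|\bar s_i|}{s_i}=\frac{|\bar z_i|}{z_i}\le\gamma\max\{\tau,\omega/\tau\}
\]
when $c_1$ is large. Consequently $\gamma^2\tau\le\rho\le\gamma^2\max\{\tau,\omega/\tau\}$. By \eqref{far}, $\rho\le\frac12$, so the second arc is accepted by Lemma~\ref{secondArc}. If $\omega\le\tau^2$, the iteration is full. Otherwise $\tau_{k+1}=\rho\tau\le\gamma^2\omega$.
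\end{proof}

The intervals in Lemma~\ref{gap} widen as the threshold grows. Step 6 raises the threshold slowly enough that it stays bounded.

\begin{lemma}\label{count}
We have $\gamma_K\preceq1$. The number of iterations $k<K$ that are not full is $\mathcal{O}(\chi^2(\Lambda+p^{3/2}\ln\Gamma))$, with an absolute constant.
\end{lemma}
\begin{proof}
Let $U$ be the set of these iterations, and put $\theta_k=\ln(\tau_k/\tilde\tau_k)\in[\delta_k/2,1]$. By Step 6,
\begin{equation}\label{budget}
\ln\gamma_K=\ln2+\frac1{12(p+2)}\sum_{k\in U}\theta_k .
\end{equation}
Consider the $k\in U$ with $\gamma_k\ge\Gamma_1$. The intervals $(\ln\tilde\tau_k,\ln\tau_k)$ are disjoint. For each $i$, the iterations with $\tilde\tau_k\in[\gamma_K^{-3}\omega_i,\gamma_K^3\omega_i]$ therefore contribute at most $6\ln\gamma_K+1$ to the sum.

Each of the other iterations satisfies $\tau_{k+1}\le\gamma_K^2\omega$, where $\omega$ is its scale in Lemma~\ref{gap}. A later iteration $j$ of this kind avoids the interval around $\omega$, so $\tilde\tau_j<\omega$ and its scale is strictly smaller. There are thus at most $p+2$ such iterations, and each contributes at most 1.

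The iterations with $\gamma_k<\Gamma_1$ raise $\ln\gamma$ to at most $\ln\Gamma_1+1$. Altogether,
\[
\ln\gamma_K\le\ln\Gamma_1+1+\frac{(p+2)(6\ln\gamma_K+2)}{12(p+2)},
\]
and so $\ln\gamma_K\le2\ln\Gamma_1+3$. Now \eqref{budget} gives $\sum_{k\in U}\delta_k=\mathcal{O}(p\ln\Gamma)$. The last statement of Lemma~\ref{rate} turns this into the bound on $|U|$.
\end{proof}

The main result now follows.

\begin{theorem}\label{global}
Let $0\le\epsilon\le\phi(v^0)/2$, and assume (H1) and (H2). There is an absolute constant $C$ for which Algorithm~\ref{algo} has the following properties.
\begin{itemize}
\item[(i)] Every iteration satisfies $\phi(v^{k+1})\le\big(1-\frac1{C\chi^2\Lambda}\big)\phi(v^k)$.
\item[(ii)] All but at most $C\chi^2\Lambda$ iterations satisfy $\phi(v^{k+1})\le\big(1-\frac1{C\chi^2\sqrt p}\big)\phi(v^k)$.
\item[(iii)] All but at most $C\chi^2(\Lambda+p^{3/2}\ln\Gamma)$ iterations satisfy $\phi(v^{k+1})\le\Gamma^C\phi(v^k)^2$.
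\item[(iv)] If $\epsilon>0$, the algorithm stops at a point with $\phi\le\epsilon$ and $(s,z)>0$, and the number of iterations is at most \eqref{mainBound}. The numbers of factorizations, of linear solves, and of evaluations of $f,h,g$ and their first two derivatives are at most an absolute constant times \eqref{mainBound}.
\item[(v)] If $\epsilon=0$, the whole sequence $\{v^k\}$ converges to a KKT point of \eqref{NP}.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Lemmas~\ref{decrease} and \ref{rate}.

The bounds of Lemma~\ref{count} do not depend on $K$. They thus cover all iterations, except the last one if the algorithm stops. Let $\bar\gamma\preceq1$ bound the thresholds. A full iteration satisfies
\begin{equation}\label{square}
t_{k+1}\le t_k/4,\qquad \bar\gamma^4t_{k+1}\le(\bar\gamma^4t_k)^2 .
\end{equation}
By \eqref{inN}, $\frac12t_k^2\phi(v^0)\le\phi(v^k)\le2t_k^2\phi(v^0)$. Hence \eqref{square} and Lemma~\ref{count} prove (iii).

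The first bound in \eqref{mainBound} follows from (ii). For the second, it remains to count the full iterations. By \eqref{square}, we have $\bar\gamma^4t\le\frac12$ after $\mathcal{O}(\ln\Gamma)$ of them. After $j$ more, $t\le2^{-2^j}$, and so $\phi\le2^{-2^j}\phi(v^0)$. This is at most $\epsilon$ once $j\ge\log_2\log_2(\phi(v^0)/\epsilon)$.

Iteration $k$ makes at most $1+\log_2(\alpha_{k-1}/\alpha_k)$ halvings. By Lemma~\ref{rate}, the total number of halvings exceeds the number of iterations by at most $\log_2(2/\bar\alpha(1))=\mathcal{O}(\chi^2\Lambda)$. Each trial step and each second arc takes a bounded number of solves and evaluations. This proves (iv).

If $\epsilon=0$, then $\tau_k\to0$ geometrically by Lemma~\ref{rate}. By \eqref{shortMove} and (C3), $\|v^{k+1}-v^k\|\preceq\tau_k$ for large $k$. Thus $\{v^k\}$ converges, and its limit satisfies $F=0$ and $(s,z)\ge0$.
\end{proof}

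\begin{remark}
The algorithm of \cite{yiy} does not have property (iii). Minimize $x^2/2$ subject to $x\ge0$, starting from $x=s=z=1$. Lemma~\ref{qualitative} applies with $\epsilon=0$ and $\chi=2$. The iterates of \cite{yiy} keep $x=s=z$, and their derivatives satisfy $0\le\dot z\le z/2$ and $\ddot z=-\dot z^2/z$. On the ellipse, $z-\dot z\sin\alpha+\ddot z(1-\cos\alpha)\ge z/4$ for all $\alpha\in[0,\pi/2]$. Since $\phi=z^4$, at least $\log_{256}(1/\epsilon)$ iterations are needed for any choice of the step angles.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We compare Theorem~\ref{global} with arbitrary deterministic methods. Such a method chooses points $x$ one at a time, and receives the values and derivatives of $f,h,g$ there. We count the $x$-component of its output as one of these evaluations.

Fix $M,\ell,\sigma$. Let ${\cal P}(N)$ be the class of problems and initial points, in any dimension, that have $p=1$, $\mu_0=1$ and $\|F^0\|\le N+2$, and satisfy (H1) and (H2) with $\epsilon=0$ and $\chi=2$. On this class, $\Lambda=\mathcal{O}(N)$, and Algorithm~\ref{algo} makes $\mathcal{O}(N+\log\log(1/\epsilon))$ evaluations. The next theorem shows that this order is optimal. Its proof uses the resisting oracles of Nemirovski and Yudin \cite{ny83} and a chain of hidden directions as in \cite{cdhs20}. A doubly logarithmic lower bound is already known for unconstrained convex problems \cite{ass19}; we include a short proof for our class.

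\begin{theorem}\label{lower}
There are absolute constants $M,\ell,\sigma,C$ with the following property. Let $N\ge1$ be an integer and $0<\epsilon\le1/16$. A deterministic method that finds a point with $\phi\le\epsilon$ on every member of ${\cal P}(N)$ makes at least
\[
\max\{N,\ \log_2\log_2(1/\epsilon)-C\}
\]
evaluations on some member.
\end{theorem}
\begin{proof}
Both constructions use $g\equiv1$, $x^0=0$, $y^0=0$ and $s^0=z^0=1$. On $\N$, we then have $|s-1|\le\frac1{16}$ and $s/z\ge\frac34$. The entry $-\lambda s/z$ is a separate diagonal block of $R_\lambda$.

\emph{The term $N$.} Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac34,\infty)$. Let $x=(a,\xi,b)\in\R\times\R^{2N}\times\R$, and let $o_1,\dots,o_N\in\R^{2N}$ be orthonormal. Write $\xi_{[0]}=1$ and $\xi_{[i]}=o_i^\T\xi$. We take $f(x)=b^2/2$ and $h=(h_a,h_\xi)$, where
\[
h_a=a-N-1,\qquad h_\xi=\xi-\sum_{i=1}^N\psi(a-i)\,\psi(\xi_{[i-1]})\,o_i .
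\]
Then $h_\xi(0)=0$ and $\|F^0\|\le N+2$. The derivatives of $h$ of orders 1, 2 and 3 are bounded by absolute constants as multilinear maps. Indeed, a derivative of the sum that involves $a$ has at most one nonzero term. The derivatives in $\xi$ alone are bounded by orthonormality.

Suppose that $\|h_\xi\|\le\frac14$. Induction on $i$ shows that
\begin{equation}\label{domino}
\xi_{[i]}\ge\tfrac34\qquad\text{for all }0\le i\le N\text{ with }a\ge i+\tfrac34 .
\end{equation}
Hence $\psi(a-i)\psi'(\xi_{[i-1]})=0$ for every $i$. The square Jacobian of $h$ with respect to $(a,\xi)$ is then
\[
A=\begin{bmatrix}1&0\\ \partial h_\xi/\partial a&I\end{bmatrix},
\]
whose inverse is bounded by an absolute constant.

On $\N$, we have $\|h_\xi\|\le\frac1{16}$ and $\|A^\T y\|\le\frac1{16}$. Thus $y$ is bounded by an absolute constant, which gives (H1). After a permutation, $R_\lambda$ is block diagonal with the blocks
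\[
\begin{bmatrix}\sum_jy_j\nabla^2_{(a,\xi)}h_j&A^\T\\ A&0\end{bmatrix},\qquad 1,\qquad -\lambda s/z .
\]
This gives (H2) with $\chi=2$.

We choose the vectors $o_j$ during the run. When the $j$th point is requested, $j\le N$, take a unit vector $o_j$ orthogonal to $o_1,\dots,o_{j-1}$ and to the $\xi$-components of the first $j$ points. This is possible because $2j-1<2N$. The terms with $i>j$ vanish near the $j$th point, so the answer depends only on $o_1,\dots,o_j$. Each of the first $N$ points has $\xi_{[N]}=0$. But $\|h\|\le\frac14$ would force $\xi_{[N]}\ge\frac34$ by \eqref{domino}. Therefore $\phi>\frac1{16}$ at these points, whatever the slack and the multipliers are.

\emph{The doubly logarithmic term.} Let $n=1$ and $m=0$. Fix a $C^\infty$ function $\varphi$ with compact support in $(-1,1)$, with $c_0=\varphi'(0)>0$, and with its first three derivatives bounded by 1. Put
\[
f_0(x)=(x-1)^2/2,\qquad d_0=1,\qquad d_{j+1}=2^{-j-3}c_0d_j^2/3 .
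\]
We construct functions $f_j$ whose minimizer $x_j^*$ is at distance at least $d_j$ from 0 and from the first $j$ requested points. The function $f_{j+1}$ will be either $f_j$ or
\[
\tilde f=f_j+2^{-j-3}d_j^3\,\varphi\big((x-x_j^*)/d_j\big).
\]
These two functions agree near 0 and near the earlier points. All functions obtained in this way satisfy $\frac34\le f''\le\frac54$ and $|f'''|\le1$, and so they give members of ${\cal P}(N)$.

Since $\tilde f'(x_j^*)=3d_{j+1}$, the distance between the two minimizers lies in $[2d_{j+1},4d_{j+1}]$. One of them is at distance at least $d_{j+1}$ from the $(j+1)$st point, and we select the corresponding function. The required distance to 0 and to the earlier points is kept, because $d_{j+1}\le d_j/24$.

For $f=f_j$, the first $j$ points have $\phi\ge f'(x)^2\ge d_j^2/2$. The recursion gives $\ln(1/d_j)=\mathcal{O}(2^j)$, which yields the stated bound.
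\end{proof}

The theorem concerns our assumptions, which are made on $\N(\epsilon)$. It makes no claim about the smaller class in which the same constants are valid on all of $\Omega(\epsilon)$.

\section{Conclusions}\label{sec:conclusion}

For a modified arc-search algorithm, we replaced the finite termination result of \cite{yiy} with the explicit bound \eqref{mainBound}. The merit function decreases linearly in every iteration. It decreases quadratically in all but a bounded number of iterations, and this number does not depend on how nearly strict complementarity fails. For one inequality constraint and fixed $M,\ell,\sigma,\chi$, the number of evaluations is optimal up to a constant factor.

We do not know whether the powers of $p$ and $\chi$ can be lowered, or whether a bound of the same form holds without linear independence of the active gradients. The analysis assumes exact arithmetic, the absolute constants were not optimized, and the numerical behavior of the algorithm remains to be tested.

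\end{document}
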